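# Local and global exploration of Gaussian Graphical Models: a square law for the number of edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Graphical Models (GGM) are often inferred in two steps: a scheme explores a family of graphs, then a criterion selects one of them. Lartigue et al. [1] bounded the regret of the second step, and observed that nodewise exploration finds good sparse graphs that the graphical Lasso misses. We study how good the explored family can be. Each scheme receives the exact $p\times p$ correlation matrix, with condition number at most $\kappa$ and a graph with $s$ edges. We count the edges of the smallest explored graph containing the true one. As $\kappa$ grows, the worst case is $(\frac12+o(1))\kappa s$ for the nodewise Lasso with the OR rule, and $(\frac14+o(1))\kappa^2s$ for the graphical Lasso. The second value is reached on models that nodewise schemes recover exactly, and forward selection by likelihood needs at least as many edges on them. Even in bounded degree, both global schemes can need order $p^2/\log^2p$ edges. The Composite exploration of [1] needs $\Theta(\kappa s)$ steps in the worst case, provided that vertices with nothing left to explain abstain. Without abstention, when run on samples from the empty graph, it can stall for order $p$ steps with $s\le15$ and $\kappa$ arbitrarily close to 1.

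## 1 Introduction

Conditional correlation networks summarise the direct interactions between the components of a random vector. Such a network is useful when it describes the distribution well and has few enough edges to be read. In a GGM, the network is the support of the inverse covariance matrix. The quality of the description is measured by the Kullback-Leibler (KL) divergence.

Following [1], we divide inference methods into two paradigms. *Local* methods regress each variable on the others, like the nodewise Lasso [3] and GGMselect [4]. *Global* methods work with the joint likelihood, like the forward selection of [2] and the graphical Lasso (GLASSO) [5], [6], [7]. In the experiments of [1], GLASSO needs many more edges than GGMselect to reach a given fit, even when the penalty is tuned by an oracle and the coefficients are refitted. This led its authors to a Composite algorithm, in which vertices propose edges and the likelihood accepts one proposal at each step. Their guarantees compare the selected graph with the best explored graph, and leave open how good the latter is.

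GLASSO is known to be inconsistent for the graph on some models where the nodewise Lasso is consistent [8], [9]. Severe failures on ill-conditioned models are reported in [10]. Local and global greedy schemes are studied in [11], and likelihood-driven graph growth in [12]. To our knowledge, the worst-case number of superfluous edges has not been determined for the global schemes.

More is known in linear regression. The support of the Lasso exceeds the true one by a factor of order at most the condition number [13]. Greedy selection obeys similar bounds with an additional logarithm [14], [15], [16], and linear lower bounds are given in [17], [18]. The Hessian of the Gaussian likelihood has condition number $\kappa^2$, which suggests a quadratic cost for the global paradigm. However, the regression examples do not apply. Here the design must be $\Sigma\otimes\Sigma$ and the target must be $\Sigma^{-1}$, so that every edge used to shape the design also counts as a true edge.

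In this paper, we show that the quadratic cost is real and find its constant. With
$$\Lambda:=\tfrac12\left(\kappa+\kappa^{-1}\right),$$
and exact inputs, the nodewise Lasso needs at most $\Lambda s$ edges and GLASSO at most $\Lambda^2s$. Both bounds are asymptotically attained. A similar gap separates the greedy schemes, for which we prove upper bounds without logarithms. In the worst case, restricting the likelihood to nodewise proposals is therefore better, by a factor of order at least $\kappa$, than letting it examine all edges.

Section 2 defines the schemes. Sections 3 and 4 give the upper and lower bounds for exact inputs. Section 5 turns to samples of size $n$ that may be much smaller than $p$. All proofs are gathered in Section 7.

## 2 Graph exploration within GGM

### 2.1 Model and notations

Let $X\sim\mathcal N(0_p,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal, and let $K:=\Sigma^{-1}$. The true graph $\mathcal G^\star=(V,E^\star)$ is the off-diagonal support of $K$. It has $s\ge1$ edges and maximal degree $d$. The number $\kappa$ always denotes an upper bound on the condition number of $\Sigma$. The unit diagonal implies $\|K\|_2\le\kappa$.

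We write $\|\cdot\|_\infty$ for the largest absolute entry and $|K|$ for the matrix of absolute values of $K$. Bounding the row sums of $|K|$ gives
$$\Gamma:=\|K\|_2\,\big\||K|\big\|_2\le\sqrt{d+1}\,\kappa^2 .$$

For a graph $\mathcal G$, let $\mathrm{KL}(\mathcal G)$ be the minimum of $\mathrm{KL}(\Sigma,\widetilde\Sigma)$ over the covariance matrices whose inverse is supported on $\mathcal G$ and the diagonal. No refit on $\mathcal G$ can do better than $\mathrm{KL}(\mathcal G)$, which vanishes exactly when $\mathcal G\supseteq\mathcal G^\star$. The minimiser $\Sigma_{\mathcal G}$ agrees with $\Sigma$ on $\mathcal G$ and on the diagonal. It has the largest determinant among the positive definite matrices that do so [2].

### 2.2 Description of the four schemes

The schemes take a covariance matrix $S$ as input. Except in Section 5 and its proofs, $S=\Sigma$. Greedy schemes start from the empty graph unless stated otherwise, and ties are broken arbitrarily.

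**Nodewise Lasso.** For $\rho>0$, each vertex $a$ minimises $\frac12\beta^TS_{-a,-a}\beta-S_{a,-a}\beta+\rho\|\beta\|_1$. Two vertices are joined when at least one selects the other (OR rule). The family is obtained by varying $\rho$.

**GLASSO.** The family consists of the graphs of
$$\widehat K:=\underset{\widetilde K\succ0}{\operatorname{argmin}}\ \tfrac12\left(\langle S,\widetilde K\rangle-\ln\det\widetilde K\right)+\rho\sum_{i<j}|\widetilde K_{ij}|,\qquad\rho>0 .$$
Let $\operatorname{sgn}$ be the set-valued sign, with $\operatorname{sgn}(0)=[-1,1]$. The solution is characterised by
$$\widehat K^{-1}=S-\rho Z,\qquad Z_{ii}=0,\qquad Z_{ij}\in\operatorname{sgn}(-\widehat K_{ij}).\tag{1}$$

**Local greedy schemes.** Given the current graph, let $\widetilde X_a$ be the residual of the regression of $X_a$ on its neighbours. The *score* that $a$ gives to a non-neighbour $b$ is $|\operatorname{cov}(\widetilde X_a,X_b)|/\sqrt{S_{bb}}$, computed under $S$. Vertex $a$ proposes an edge of highest score, which amounts to one step of LARS with standardised predictors. It *abstains* if all its scores vanish. A local greedy scheme adds one proposed edge at each step, chosen by any rule, until all vertices abstain.

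The Composite exploration of [1] uses such a rule. It keeps the mutual proposals if there are any, and all proposals otherwise. It then accepts the one with the best held-out likelihood. As published, it has no abstention.

**Forward selection.** At each step, add the edge that decreases $\mathrm{KL}(\mathcal G)$ the most.

### 2.3 The edge overhead of a family

We define the *overhead* of a family $\mathcal M$ as
$$\operatorname{ov}(\mathcal M):=\frac1s\min\big\{|E| : (V,E)\in\mathcal M,\ E\supseteq E^\star\big\}.$$

It also describes the oracle to which the bounds of [1] refer. Fix a graph and fit its constrained maximum likelihood estimator on $n\to\infty$ observations. If the graph misses a true edge, the KL loss stays bounded away from zero. Otherwise, $2n$ times the loss converges in law to $\chi^2_{p+|E|}$. For a fixed family and $s\gg p$, the overhead is thus the factor lost by its best graph, whatever the selection criterion.

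## 3 Upper bounds on the exploration step

In this Section, we bound the overheads without any irrepresentability condition. For exact inputs, no condition on the size of the non-zero coefficients is needed either.

### 3.1 Control of the penalised paths

**Proposition 1.** *For all sufficiently small $\rho$, the nodewise Lasso and GLASSO graphs contain $\mathcal G^\star$, and have at most $\Lambda s$ and $\Lambda^2s$ edges respectively.*

### 3.2 Control of the greedy paths

**Proposition 2.** *The following hold from any initial graph.*

1. *Every local greedy scheme stops at a graph containing $\mathcal G^\star$ after at most $8\kappa s$ steps.*
2. *Suppose that all scores are computed with error at most $\nu$, and that a vertex abstains when its best computed score is at most $3\nu$. Then the scheme stops after at most $32\kappa s$ steps. The final graph contains $\mathcal G^\star$ if $|K_{ab}|/K_{aa}>4\kappa\nu$ for all adjacent $a,b$.*
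3. *Forward selection reaches a graph containing $\mathcal G^\star$ after at most $32\Gamma s$ steps.*

## 4 Lower bounds on synthetic models

In this Section, we show that the dependence on $\kappa$ in these bounds cannot be improved.

### 4.1 The detour of the global paradigm: a comparison with the nodewise schemes

**Proposition 3.** *Let $0<\delta<\frac14$. For every sufficiently large $\kappa$, there is a correlation matrix with condition number at most $\kappa$ and $\Gamma\le2\kappa^2$, a set $\mathcal L$ of true edges and a set $\mathcal D$ of non-edges, with*
$$|\mathcal L|\ge(1-\delta)s,\qquad|\mathcal D|\ge\left(\tfrac14-\delta\right)\kappa^2s,\qquad|\mathcal D|\ge(1-\delta)\tbinom p2,$$
*such that:*

1. *every GLASSO or forward selection graph that contains one edge of $\mathcal L$ contains all of $\mathcal D$;*
2. *the nodewise Lasso returns $\mathcal G^\star$ for all small $\rho$, and every local greedy scheme returns $\mathcal G^\star$ after exactly $s$ steps.*

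On this model, the global schemes build an almost complete graph while still missing almost all true edges. Together with Proposition 1, this gives
$$\boxed{\ \sup_\Sigma\operatorname{ov}(\text{GLASSO})=\left(\tfrac14+o(1)\right)\kappa^2 .\ }$$
The supremum is over correlation matrices of all sizes with condition number at most $\kappa$, and $\kappa\to\infty$.

### 4.2 Persistence in bounded degree: an example with a butterfly network

The previous model has large degrees. Bounding them saves at most a power of $\log\kappa$.

**Proposition 4.** *There are absolute constants $c,C>0$ and, for infinitely many $p$, a correlation matrix with $d\le69$ and condition number at most $\kappa=C\sqrt{p\log p}$, such that every GLASSO or forward selection graph containing $\mathcal G^\star$ has at least $cp^2/\log^2p$ edges.*

The global overheads are then at least of order $\kappa^2/\log^3\kappa$, and at most of order $\kappa^2$ by Section 3. On the same model, the local schemes need $O(p^{3/2}\sqrt{\log p})$ edges.

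### 4.3 The limit of the local paradigm

**Proposition 5.** *Let $\delta>0$. For every sufficiently large $\kappa$, there are correlation matrices with condition number at most $\kappa$ on which, respectively:*

1. *the nodewise Lasso has overhead at least $(\frac12-\delta)\kappa$;*
2. *every local greedy scheme has overhead at least $(\frac1{16}-\delta)\kappa$.*

In particular,
$$\boxed{\ \sup_\Sigma\operatorname{ov}(\text{nodewise Lasso})=\left(\tfrac12+o(1)\right)\kappa .\ }$$
The second statement covers every rule for choosing among the proposals, including one that knows $\mathcal G^\star$. No better acceptance criterion can bring the worst case of this exploration below the order $\kappa$.

## 5 Behaviour with few observations

In this Section, the schemes receive empirical covariance matrices of iid observations.

### 5.1 Too few or too many edges: the GLASSO path

**Proposition 6.** *Fix $0<\delta<\frac14$ and a sufficiently large $\kappa$. There are $p_0,c,C,\rho_0>0$, depending only on $\delta$ and $\kappa$, with the following property. For every multiple $p$ of $p_0$, there is a $p\times p$ correlation matrix with condition number at most $\kappa$ such that, if $n\ge C\log p$, with probability at least $1-1/p$:*

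1. *every GLASSO graph $\mathcal G$ with $\rho\ge C\sqrt{\log p/n}$ has at least $(\frac14-\delta)\kappa^2s$ edges or satisfies $\mathrm{KL}(\mathcal G)\ge cp$;*
2. *the nodewise Lasso with penalty $\rho_0$ returns $\mathcal G^\star$.*

### 5.2 The need for abstention: an example with cyclic preferences

In the published Composite algorithm, a vertex with nothing left to explain still proposes an edge, which is determined by noise. When two such proposals are mutual, they take priority over every non-mutual proposal, however informative.

**Proposition 7.** *For every $\kappa>1$, there are $c,C>0$ with the following property. For all $1\le k\le p/12$, there is a $p\times p$ correlation matrix with condition number at most $\kappa$ and $s\le15k$ on which the exploration of [1] stalls. Namely, run it from the empty graph for $T$ steps, with learning sets of size at least $C\log p$. With probability at least $1-C_0T/p$, where $C_0$ is an absolute constant, every explored graph satisfies $\mathrm{KL}(\mathcal G)\ge ck$.*

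Taking $k=1$ shows that the overhead is not bounded by any function of $\kappa$.

**Remark.** Proposition 7 concerns the exploration started from the empty graph. We make no claim about the GGMselect initialisation used in [1]. Proposition 2 shows that a threshold on sufficiently accurate scores repairs the exploration from every initial graph.

## 6 Conclusion

We quantified the advantage of local exploration observed in [1]. For the two Lasso paths, the worst-case global overhead is asymptotically the square of the local one. With abstention, the Composite exploration has the local order $\kappa$, and no acceptance rule improves on this order.

Three limits remain. The models of Section 4 use weak edges whose strength we do not quantify, so the constants of Proposition 6 are not explicit. That proposition does not cover penalties below the noise level. Finally, for forward selection in unbounded degree, we determine the worst-case order in terms of $\Gamma$, and give only a lower bound in terms of $\kappa$ alone.

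## 7 Proofs of the main results

### 7.1 Preliminary results

The first lemma is a form of the Kantorovich inequality.

**Lemma 1.** *Let $H$ be positive definite with condition number at most $\chi$. Let $z=x+y$ with $x\perp y$ and $\langle y,Hz\rangle\le0$. Then $\|z\|^2\le\frac{(\chi+1)^2}{4\chi}\|x\|^2$.*

*Proof.* Scale $H$ so that its spectrum lies in $[1,\chi]$. Then $\|Hz-\frac{\chi+1}2z\|\le\frac{\chi-1}2\|z\|$, so
$$0\ge\langle y,Hz\rangle\ge\tfrac{\chi+1}2\|y\|^2-\tfrac{\chi-1}2\|y\|\|z\| .$$
Hence $\|y\|\le\frac{\chi-1}{\chi+1}\|z\|$, and we conclude with $\|x\|^2=\|z\|^2-\|y\|^2$. ∎

Inequalities like (2) below are standard in the analysis of greedy methods [14], [15]. We integrate them in a way that avoids the usual logarithm.

**Lemma 2.** *Fix positive numbers $b_1,\dots,b_k,\ell,r$. Let a quantity $Q\ge0$ be non-increasing along a process, some steps of which are marked. Suppose that before each marked step there are a non-empty set $J\subseteq\{1,\dots,k\}$ and $\sigma>0$ with*
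$$\ell\sum_{i\in J}b_i^2\le Q\le\sigma\sum_{i\in J}b_i,\tag{2}$$
*and that this step decreases $Q$ by at least $\sigma^2/r$. Then there are at most $4rk/\ell$ marked steps.*

*Proof.* Let $\Psi(\sigma):=\sum_{i=1}^k(2b_i\sigma-\ell b_i^2)_+$. This function is continuous, and strictly increasing where it is positive. Let $\varphi$ be its inverse on $(0,\infty)$.

Writing $Q=2Q-Q$ and using (2) gives $Q\le\Psi(\sigma)$. Thus $\varphi\le\sigma$ on $(0,Q]$, and a marked step from $Q$ to $Q'$ satisfies
$$\int_{Q'}^Q\frac{dx}{\varphi(x)^2}\ge\frac{Q-Q'}{\sigma^2}\ge\frac1r .$$
The intervals $(Q',Q)$ are disjoint, and
$$\int_0^\infty\frac{dx}{\varphi(x)^2}=\sum_{i=1}^k\int_{\ell b_i/2}^\infty\frac{2b_i}{\sigma^2}\,d\sigma=\frac{4k}\ell .\qquad∎$$

**Lemma 3.** *Let $J$ be the set of true edges missing from $\mathcal G$, and let $\sigma:=\|\Sigma_{\mathcal G}-\Sigma\|_\infty$. Then*
$$\frac1{4\Gamma}\sum_{e\in J}K_e^2\le\mathrm{KL}(\mathcal G)\le\sigma\sum_{e\in J}|K_e| .$$
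*If $J\ne\emptyset$, adding a suitable edge decreases $\mathrm{KL}(\mathcal G)$ by at least $\sigma^2/2$.*

*Proof.* Since $\langle\Sigma,\Sigma_{\mathcal G}^{-1}\rangle=p$, we have $2\mathrm{KL}(\mathcal G)=\ln\det\Sigma_{\mathcal G}-\ln\det\Sigma$. By concavity, this is at most $\langle K,\Sigma_{\mathcal G}-\Sigma\rangle$, a sum to which only $J$ contributes. This proves the upper bound.

Let $K_J$ be the symmetric matrix equal to $K$ on $J$ and to zero elsewhere. Set $R:=K^{1/2}K_JK^{1/2}/(2\Gamma)$, so that $\|R\|_2\le\frac12$. The matrix $\Sigma+K_J/(2\Gamma)$ is positive definite, and agrees with $\Sigma$ on $\mathcal G$ and on the diagonal. By maximality of the determinant and $\|K\|_2^2\le\Gamma$,
$$2\mathrm{KL}(\mathcal G)\ge\ln\det(I+R)\ge\operatorname{tr}R-\|R\|_F^2\ge\frac{\|K_J\|_F^2}{4\Gamma}.$$
This is the lower bound.

Finally, let $e$ attain $\sigma$. Adding $e$ decreases $\mathrm{KL}(\mathcal G)$ by $\mathrm{KL}(\Sigma_{\mathcal G\cup e},\Sigma_{\mathcal G})$, which is at least the divergence between the two marginals on $e$. These have unit variances and correlations at distance $\sigma$. Their divergence is a Bregman divergence of $u\mapsto-\frac12\ln(1-u^2)$, whose second derivative is at least 1. ∎

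### 7.2 Upper bounds

*Proof of Proposition 1.* Let $\beta$ be the true regression vector of a vertex $a$ of degree $d_a$. Its Lasso estimate satisfies
$$\beta-\widehat\beta=\rho\,(\Sigma_{-a,-a})^{-1}z,\qquad z_j\in\operatorname{sgn}(\widehat\beta_j).\tag{3}$$
For small $\rho$, all true neighbours are selected.

Split $z=x+y$ into its parts on and off the true neighbourhood. Then $\langle y,\beta-\widehat\beta\rangle\le0$, so Lemma 1 bounds the number of selected vertices by $\frac{(\kappa+1)^2}{4\kappa}d_a$. At most $\frac{(\kappa-1)^2}{4\kappa}d_a$ of them are false. Summing over $a$, the graph has at most $s+\frac{(\kappa-1)^2}{2\kappa}s=\Lambda s$ edges.

For GLASSO, (1) shows that $\widehat K\to K$ as $\rho\to0$, so the graph eventually contains $\mathcal G^\star$. There are finitely many graphs. It therefore suffices to consider a sequence $\rho\to0$ along which the edge set $E$ is constant and $Z$ converges. We keep the name $Z$ for the limit. Then $(\widehat K-K)/\rho\to KZK$.

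Split $Z=x+y$ into its parts on and off $E^\star$. The sign condition in (1) gives $\langle y,KZK\rangle\le0$. The operator $Z\mapsto KZK$ has condition number at most $\kappa^2$, so Lemma 1 yields
$$2|E|\le\|Z\|_F^2\le\frac{(\kappa^2+1)^2}{4\kappa^2}\,2s=2\Lambda^2s .\qquad∎$$

*Proof of Proposition 2.* Fix a vertex $a$, with true regression vector $\beta$. Let $J$ be the set of its missing true neighbours, let $\sigma$ be its best exact score, and set
$$Q:=\operatorname{var}(\widetilde X_a)-\operatorname{var}(X_a\mid X_{-a}).$$
This is the minimum of $(\beta-\beta')^T\Sigma_{-a,-a}(\beta-\beta')$ over $\beta'$ supported on the current neighbours. Hence $Q\ge\kappa^{-1}\sum_J\beta_j^2$. Also,
$$Q=\sum_{j\in J}\beta_j\operatorname{cov}(\widetilde X_a,X_j)\le\sigma\sum_{j\in J}|\beta_j| .$$
So (2) holds with $\ell=1/\kappa$, and $\sigma>0$ exactly when $J\neq\emptyset$.

Adding any edge leaves $Q$ non-increasing. Adding a neighbour of exact score $\sigma'$ decreases it by at least $\sigma'^2$. Mark the steps at which the proposal of $a$ is accepted. By Lemma 2, there are at most $4\kappa d_a$ of them. Summing over $a$ proves statement 1.

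In statement 2, a proposal has exact score $\sigma'>2\nu$, and $\sigma\le\sigma'+2\nu\le2\sigma'$. Lemma 2 applies with $r=4$. If $J\ne\emptyset$, then (2) gives $\sigma\ge\kappa^{-1}\min_J|\beta_j|$. Under the stated condition this exceeds $4\nu$, so $a$ does not abstain.

Statement 3 follows from Lemmas 2 and 3, with $Q=\mathrm{KL}(\mathcal G)$, $k=s$, $\ell=1/(4\Gamma)$ and $r=2$. ∎

### 7.3 Traps and weak links

We first describe regression problems in which false variables enter before true ones. We then embed them in a GGM.

Let $H$ be a positive definite correlation matrix on a finite index set. Let $\mu\ge0$ be a non-zero vector, whose support $\mathcal L$ we call the *links*. Let $\mathcal D$ be disjoint from $\mathcal L$. Set $A:=H\mu$, and write $A_F$ for the vector equal to $A$ on $F$ and to zero elsewhere. We call $(H,\mu,\mathcal D)$ a *trap* if:

- **(T1)** $H_{\mathcal D\mathcal D}=I$, and $|A_e|=1$ for $e\in\mathcal D$.
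- **(T2)** For all $F\subseteq\mathcal D$ and $e\notin\mathcal D$, we have $(A-HA_F)_e^2<1-\|H_{e\mathcal D}\|_2^2$.
- **(T3)** For $x\in\{0,1\}$, the vector $A-xHA_{\mathcal D}$ takes a single value $r(x)>0$ on $\mathcal L$, and is at most $r(x)$ in absolute value outside $\mathcal D$.

Property (T3) extends by convexity to $x\in[0,1]$, with $r$ affine. A direct sum of copies of a trap is a trap.

**Lemma 4.** *Consider a trap and $\tau\in[0,\infty]$. When $\tau=0$, read $\mu_e/\tau$ as $+\infty$ on $\mathcal L$ and as $0$ elsewhere. The system*
$$Z=HW,\qquad Z_e\in\operatorname{sgn}(\mu_e/\tau-W_e)\ \text{ for all }e\tag{4}$$
*has a unique solution. If $\tau\ge1$, then $|Z_e|<1$ on $\mathcal L$. If $\tau<1$, then $W_e\ne0$ on all of $\mathcal D$.*

*Proof.* By monotonicity of $\operatorname{sgn}$, two solutions satisfy $\langle H(W-W'),W-W'\rangle\le0$, so they coincide.

If $\tau\ge1$, take $W=\mu/\tau$, and use (T1) and (T2) with $F=\emptyset$.

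Suppose that $\tau<1$. Since $r(0)<1$ and $r(1)>0$, there is $x_*\in(0,1)$ with $r(x_*)=1-x_*$, and $r(x)\le1-x$ on $[0,x_*]$. Take
$$x:=\min(1-\tau,x_*)>0,\qquad W:=\frac{\mu-xA_{\mathcal D}}{1-x}.$$
On $\mathcal D$, we get $Z_e=A_e$, which is the sign of $-W_e\ne0$. Outside $\mathcal D$, we get $|Z_e|\le r(x)/(1-x)\le1$. There, the argument of $\operatorname{sgn}$ vanishes unless $e\in\mathcal L$ and $x=x_*<1-\tau$. In that case it is positive, and $Z_e=1$. ∎

Now let $B$ be a block diagonal correlation matrix. A pair of vertices in different blocks is a *cross pair*. Let $M$ be a symmetric non-negative matrix supported on cross pairs. For small $\varepsilon>0$, let $\Sigma_\varepsilon$ be the correlation matrix of $(B^{-1}-\varepsilon M)^{-1}$, and let $K_\varepsilon$ be its inverse.

The graph of $\Sigma_\varepsilon$ is the union of the graph of $B$ and the support of $M$. Since $BMB$ has zero diagonal,
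$$\Sigma_\varepsilon=B+\varepsilon BMB+O(\varepsilon^2),\qquad(K_\varepsilon)_e=-\varepsilon M_e(1+o(1))\ \text{ on cross pairs.}$$

We identify symmetric matrices supported on cross pairs with vectors indexed by these pairs. The map $W\mapsto BWB$ is then a correlation matrix $H^B$. It is the direct sum, over pairs of blocks, of the Kronecker products of the two blocks.

**Lemma 5.** *Suppose that $(H^B,M,\mathcal D)$ is a trap. There is $\nu\in(0,1]$ such that, for all sufficiently small $\varepsilon$, each of the following graphs contains all of $\mathcal D$ or no link:*

1. *the GLASSO graph, for any $\rho>0$ and any $S\succeq0$ with $\|S-\Sigma_\varepsilon\|_\infty\le\nu\min(\rho,\varepsilon)$;*
2. *any graph of forward selection run on $\Sigma_\varepsilon$.*

*Proof.* Suppose that statement 1 fails along a sequence with $\varepsilon,\nu\to0$.

If $\rho>2\varepsilon$, then eventually $|S_e|<\rho$ on all cross pairs, because $\|A\|_\infty\le1$. Solving the blocks separately then satisfies (1), as in [21], and no link is present.

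We may thus assume that $\rho/\varepsilon\to\tau\in[0,2]$ and that the matrix $Z$ of (1) converges. Then
$$\widehat K-K_\varepsilon=\widehat K(\Sigma_\varepsilon-\widehat K^{-1})K_\varepsilon=\rho\left(B^{-1}ZB^{-1}+o(1)\right).$$
Let $W$ be the cross part of the limit of $B^{-1}ZB^{-1}$. On cross pairs, $-\widehat K_e/\rho\to M_e/\tau-W_e$. The map $\operatorname{sgn}$ has a closed graph, so the limits solve (4).

We apply Lemma 4. If $\tau\ge1$, then eventually $|Z_e|<1$, hence $\widehat K_e=0$, on every link. If $\tau<1$, then eventually $\widehat K_e\ne0$ on all of $\mathcal D$. Both cases are contradictions.

For statement 2, there are finitely many graphs, and the gain of each edge is continuous in $\varepsilon$. Suppose that the current graph has no cross pair and misses an edge of the graph of $B$. At $\varepsilon=0$, some edge has positive gain by Lemma 3. Cross pairs have zero gain, since the fitted matrix is block diagonal and already agrees with $B$ on them. For small $\varepsilon$, no cross pair is therefore added until the graph contains that of $B$.

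From then on, $\mathrm{KL}(\mathcal G)=O(\varepsilon^2)$, so the fitted matrix tends to $B$. For $K_1,K_2\to B^{-1}$, Taylor's formula gives
$$\mathrm{KL}(K_1^{-1},K_2^{-1})=\left(\tfrac14+o(1)\right)\|B^{1/2}(K_1-K_2)B^{1/2}\|_F^2 .$$
This quadratic form separates the cross entries from the others. If $F$ is the set of cross pairs of $\mathcal G$, we obtain
$$\mathrm{KL}(\mathcal G)=\frac{\varepsilon^2}2\min_{\operatorname{supp}W\subseteq F}(M-W)^TH^B(M-W)+o(\varepsilon^2).$$
An edge inside a block thus gains $o(\varepsilon^2)$. When $F\subseteq\mathcal D$, the minimiser is $A_F$, and a new cross pair $e$ gains
$$\frac{\varepsilon^2}2\,\frac{(A-H^BA_F)_e^2}{1-\|H^B_{eF}\|_2^2}+o(\varepsilon^2).$$
The fraction equals 1 on $\mathcal D\setminus F$ by (T1), and is smaller than 1 elsewhere by (T2). Hence all of $\mathcal D$ is added before any link. ∎

### 7.4 The models with sharp constants

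**The block.** Fix integers $g\ge2$, $t\ge1$ and reals $\theta,\omega>0$. For a large integer $q$, set $v:=\omega/(\theta^2q)$. The block consists of $q$ *decoys* $U_1,\dots,U_q$ and of $t$ groups of $g$ *carriers*
$$X_{k,i}:=\eta_{k,i}+\sqrt v\,\zeta_k+\theta v\sum_{j=1}^qU_j .$$
The $U_j$ and $\zeta_k$ are standard normal. Each Gaussian vector $\eta_k$ has covariance $\lambda(I_g-\frac1g\mathbf 1\mathbf 1^T)$, with $\lambda:=\frac g{g-1}(1-v-\omega v)$. All of these are independent, and every variable of the block has unit variance. Hiding a signal in a nearly vanishing combination of variables is a known way to mislead greedy regression; see [19, Appendix A].

Let $B_0$ be the covariance matrix of the block. It has eigenvalue $\lambda$ on contrasts inside groups, $gv$ on contrasts between groups, and 1 on contrasts between decoys. On the remaining plane, it has determinant $gv$ and trace $1+gv(1+t\omega)$. As $q\to\infty$, its condition number is therefore equivalent to
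$$\frac1{(g-1)v}=\frac{\theta^2q}{(g-1)\omega}.\tag{5}$$
Given $\kappa$, we take the largest $q$ for which this condition number is smaller than $\kappa$. Then $q\sim(g-1)\omega\kappa/\theta^2$.

With $\bar x_k$ the mean of group $k$, the quadratic form of $B_0^{-1}$ is
$$\|u\|^2+\frac1v\sum_k\Big(\bar x_k-\theta v\sum_ju_j\Big)^2+\frac1\lambda\sum_{k,i}(x_{k,i}-\bar x_k)^2 .\tag{6}$$
For large $q$, all pairs of the block are adjacent, except carriers of different groups.

Let $\mathbf 1_k$, $\mathbf 1_X$ and $\mathbf 1_U$ be the indicators of group $k$, of all carriers and of the decoys. Direct computation gives
$$B_0\mathbf 1_k=gv\,(\mathbf 1_k+\omega\mathbf 1_X+\theta\mathbf 1_U),\qquad B_0\mathbf 1_U=\frac\omega\theta\mathbf 1_X+\mathbf 1_U .\tag{7}$$

The matrix $B$ consists of $m$ copies of $B_0$. We choose $m$ large after $q$, and $\varepsilon$ small after $m$. In particular, $\Sigma_\varepsilon$ has condition number at most $\kappa$.

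*Proof of Proposition 3.* Take $t\ge3$, $\omega:=t^{-1/2}$ and $\theta:=\omega\sqrt{2+3\omega}$. Then $\sqrt2\,\omega<\theta<2\omega$.

Between any two blocks, let $M$ equal $(t\theta^2g^2v^2)^{-1}\sum_k\mathbf 1_k\mathbf 1_k^T$. The links thus join carriers with the same group index. Let $\mathcal D$ be the set of cross pairs of decoys. By (7), the entries of $A$ and $A-H^BA_{\mathcal D}$, multiplied by $t\theta^2=2+3\omega$, are as follows.

| Cross pair | $A$ | $A-H^BA_{\mathcal D}$ |
|---|---|---|
| two decoys | $2+3\omega$ | $0$ |
| link | $2+2\omega$ | $1+2\omega$ |
| other pair of carriers | $1+2\omega$ | $2\omega$ |
| carrier and decoy | $(1+\omega)\theta/\omega$ | $\theta$ |

The decoys are uncorrelated, so (T1) holds. Property (T3) follows from $\theta<2\omega$.

The columns of $H^B$ indexed by $\mathcal D$ are non-negative. Each $(A-H^BA_F)_e$ therefore lies between its values for $F=\mathcal D$ and $F=\emptyset$. Outside $\mathcal D$, it is at most $\frac{2+2\omega}{2+3\omega}$ in absolute value, while $\|H^B_{e\mathcal D}\|_2^2\le q\theta^2v^2=\omega v\to0$. So (T2) holds for large $q$, and Lemma 5 gives statement 1.

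We have $|\mathcal L|=\binom m2tg^2$ and $|\mathcal D|=\binom m2q^2$, while the blocks contain $O(m)$ edges. As $m\to\infty$,
$$\frac{|\mathcal L|}s\to1,\qquad\frac{|\mathcal D|}{\binom p2}\to\frac{q^2}{(q+tg)^2},\qquad\frac{|\mathcal D|}s\to\frac{q^2}{tg^2}.$$
By (5), the last limit is equivalent to $\left(\frac{1-1/g}{2+3\omega}\right)^2\kappa^2$. Fixing $g$ and $t$ large in terms of $\delta$ gives the three counts.

By (6), the row sums of $|B_0^{-1}|$ are at most $(1+\omega/\theta)/(gv)+O(1)$. This is less than $2\kappa$ for large $q$, so $\Gamma\le2\kappa^2$ for small $\varepsilon$.

For statement 2, we check the exact recovery condition of [20]. For each vertex $a$, with true neighbourhood $N$, and each non-neighbour $j$,
$$\|\Sigma_{jN}\Sigma_{NN}^{-1}\|_1<1 .\tag{8}$$
By continuity, it suffices to evaluate the left side with $B$ in place of $\Sigma$. If $a$ is a decoy, $N$ is the rest of its block, and the value is 0. If $a$ is a carrier, the value is:

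- $\omega/\theta$, when $j$ is a carrier of another group in the same block;
- $\omega/(1+\omega)$, when $j$ is a carrier of another group in another block;
- $\theta/(1+\omega)$, when $j$ is a decoy of another block.

All three are smaller than 1.

For small $\rho$, consider the vector supported on $N$ given by
$$\widehat\beta_N:=S_{NN}^{-1}\left(S_{Na}-\rho\operatorname{sign}\beta_N\right),\tag{9}$$
at $S=\Sigma$. It has the signs of $\beta_N$. By (8), it satisfies $|S_{ja}-S_{jN}\widehat\beta_N|<\rho$ for every non-neighbour $j$. It is therefore the unique Lasso solution.

Finally, suppose that the current neighbours of $a$ in a greedy scheme lie in $N$. For each $j\notin N\cup\{a\}$,
$$\operatorname{cov}(X_j,\widetilde X_a)=\Sigma_{jN}\Sigma_{NN}^{-1}\operatorname{cov}(X_N,\widetilde X_a).$$
By (8), vertex $a$ abstains or proposes a true edge. By induction and Proposition 2, the scheme stops at $\mathcal G^\star$. ∎

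*Proof of Proposition 5.* Take $t=1$, $\omega=1$ and $\theta>2$. Each block is now a clique. Let $M$ equal 1 on all cross pairs of carriers, and 0 elsewhere.

Set $\mu:=\mathbf 1_X/(g\theta v)$. By (7), $A:=B_0\mu=\frac2\theta\mathbf 1_X+\mathbf 1_U$. For a set $F$ of decoys, $A-B_0A_F$ equals $(2-|F|/q)/\theta$ on the carriers. Since $\omega v\to0$, the matrix $B_0$, the vector $\mu$ and the decoys form a trap for large $q$.

On each other block, the true regression vector of a carrier $a$ has entries $c\varepsilon\mu_j(1+o(1))$, with $c>0$ independent of $\varepsilon$.

*Statement 1.* Take any sequence $\varepsilon\to0$ with arbitrary penalties. Pass to a subsequence along which $\rho/(c\varepsilon)\to\tau\in[0,\infty]$ and the vector $z$ of (3) converges. The matrix $(\Sigma_{-a,-a})^{-1}$ has a block diagonal limit. On the other blocks, (3) divided by $\rho$ therefore converges to (4).

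As in Lemma 5, we deduce the following for small $\varepsilon$ and all $\rho$: a carrier that selects a link also selects every decoy of every other block.

Suppose that the graph contains all links. Then the carriers that select no link lie in at most one block, so there are at least $(m-1)^2gq$ edges. As $m\to\infty$, the ratio of this number to $s$ tends to
$$\frac{2q}g\sim\frac{2(1-1/g)}{\theta^2}\,\kappa .$$
Take $g$ large and $\theta$ close to 2.

*Statement 2.* Take $g=2$. Fix two blocks and consider the first link added between them. Let $a$ be a carrier that proposed it. At that time, the neighbours of $a$ in the other block form a set $F$ of decoys.

If $a$ still missed a neighbour in its own block, its best score would stay positive as $\varepsilon\to0$, whereas its cross scores vanish. So it is already joined to its whole block. Its scores on the other block are then $c\varepsilon|A-B_0A_F|+o(\varepsilon)$.

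Any remaining decoy would beat every carrier, so $|F|=q$. Every pair of blocks thus receives at least $q$ edges. As $m\to\infty$, the resulting bound on the overhead tends to $q/4\sim\kappa/(4\theta^2)$. Take $\theta$ close to 2. ∎

### 7.5 The model with bounded degree

*Proof of Proposition 4.* Let $L\ge2$, $q:=2^L$ and $\gamma:=2^{-1/L}$. Index $\mathbb R^{q^2}$ by $\{0,1\}^{2L}$. Let $O_j$ be the orthogonal $2\times2$ Hadamard transform acting on bit $j$.

**Construction.** Take independent standard Gaussian vectors $z_1,\dots,z_{16},\xi_1,\dots,\xi_L$ in $\mathbb R^{q^2}$, and set
$$y_0:=\tfrac14\sum_kz_k,\qquad y_j:=\gamma O_jy_{j-1}+\sqrt{1-\gamma^2}\,\xi_j .$$
Each $y_j$ is a standard Gaussian vector. The first block has three kinds of variables:

- the *decoys*, which are the coordinates of $y_L$; we put $v_L:=1$;
- two *carriers* $\sqrt{v_0}\,w\pm\sqrt{1-v_0}\,\eta_w$ for each coordinate $w$ of each $z_k$, where $v_0:=1/(16q)$;
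- two *relays* $\sqrt{v_j}\,w\pm\sqrt{1-v_j}\,\eta_w$ for each coordinate $w$ of $y_j$, $1\le j<L$, where $v_j:=2^j/(1024q)$.

The $\eta_w$ are further independent standard normal variables. The second block, written with primes, is built independently with $O_{L+j}$ in place of $O_j$. The links join the two carriers of $z_{k,i}$ to the two carriers of $z'_{k,i}$. The set $\mathcal D$ consists of the $q^4$ cross pairs of decoys. We have $p=\Theta(q^2L)$.

**Degree and conditioning.** The precision of $(z_1,\dots,z_{16},y_1,\dots,y_L)$ has quadratic form
$$\sum_k\|z_k\|^2+\frac1{1-\gamma^2}\sum_j\|y_j-\gamma O_jy_{j-1}\|^2 .$$
Its norm is $O(L)$. Since $O_j$ is orthogonal with two entries per row, its graph has degree at most 34. After the replacement by pairs and the addition of the links, the degree is at most 69.

Rotate each pair into its normalised sum and difference. The differences are independent of everything else, with variances in $[1,2]$. The sums are the latent variables multiplied by factors at least of order $q^{-1/2}$. Hence $\|B^{-1}\|_2=O(qL)$.

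The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks. Since $\sum_jv_j=O(1)$, we get $\|B\|_2=O(1)$. The condition number is thus $O(qL)=O(\sqrt{p\log p})$.

**The trap.** Choose the common value of $M$ on the links so that, for $X$ in the first block and $X'$ in the second,
$$A_{XX'}=4q\sum_{k,i}\operatorname{cov}(X,z_{k,i})\operatorname{cov}(X',z'_{k,i}).$$
We have $\operatorname{cov}(y_j,z_k)=\frac14\gamma^jO_j\cdots O_1$. A product of Hadamard transforms on $h$ distinct bits has entries $0$ or $\pm2^{-h/2}$, and has no zero entry when $h=2L$.

Put $O:=O_L\cdots O_1$, and define $O'$ likewise. Then $A_{\mathcal D}=qOO'^T$ has entries $\pm1$, which gives (T1).

On the links $A=\frac14$, and on other pairs of carriers $A=0$. Between layers $j,j'\ge1$, and between a carrier and layer $j\geq1$, we have respectively
$$|A|\le4q\sqrt{v_jv_{j'}}\,\gamma^{j+j'}2^{-(j+j')/2},\qquad|A|\le q\sqrt{v_0v_j}\,\gamma^j2^{-j/2}.$$
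Hence $|A|\le\frac18$ outside $\mathcal L\cup\mathcal D$.

The covariances of a carrier with the decoys have $\ell_1$ norm $\frac18\sqrt{v_0q}=\frac1{32}$. For a relay of layer $j$, this norm is at most $\sqrt{v_j}\,2^{(L-j)/2}=\frac1{32}$. So $\|H^B_{e\mathcal D}\|_1\le\frac1{32}$ for $e\notin\mathcal D$, which proves (T2).

On a link, $H^BA_{\mathcal D}$ is a diagonal entry of
$$\frac{v_0}{64}\,O^T(qOO'^T)O'=\frac1{1024}I .$$
Thus $r(0)=\frac14$ and $r(1)=\frac14-\frac1{1024}$. Both exceed $\frac18+\frac1{32}$, which proves (T3).

By Lemma 5, for small $\varepsilon$, a graph of either global scheme that contains a link has at least $q^4=\Theta(p^2/\log^2p)$ edges. ∎

### 7.6 Bounds in probability

We use the following standard bound [9, Lemma 1]. For a correlation matrix $\Sigma$ and $0<x\le1$, with an absolute constant $c_1>0$,
$$\mathbb P\left(\|S-\Sigma\|_\infty>x\right)\le4p^2e^{-c_1nx^2}.\tag{10}$$

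*Proof of Proposition 6.* Take the model $\Sigma_\varepsilon$ of Proposition 3 with $\delta/2$ in place of $\delta$. Let $p_0$ be its size and let $\nu$ be given by Lemma 5. Let $\Sigma$ consist of $p/p_0$ independent copies of this model.

For $C$ large, (10) shows that with probability at least $1-1/p$, we have $\|S-\Sigma\|_\infty\le\nu\min(\rho,\varepsilon)$ for all the penalties considered. By (1), GLASSO then splits over the copies. By Lemma 5, each copy contains all of $\mathcal D$ or no link.

If the graph has fewer than $(\frac14-\delta)\kappa^2s$ edges, a fraction at least $2\delta$ of the copies has no link. Since $\Gamma$ does not depend on the number of copies, Lemma 3 gives $\mathrm{KL}(\mathcal G)\ge cp$.

For statement 2, fix a small $\rho_0$. The conditions that make (9) the unique Lasso solution are strict inequalities, and they hold at $S=\Sigma$. Each involves a submatrix of bounded size, and only finitely many different population submatrices occur, independently of $p$. They therefore persist when $\|S-\Sigma\|_\infty$ is below a constant, which holds after increasing $C$. ∎

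*Proof of Proposition 7.* Choose $r\in(0,\frac13)$ with $\frac{1+3r}{1-3r}\le\kappa$. A *gadget* has six vertices $i^+,i^-$, with $i\in\mathbb Z/3\mathbb Z$. The partners $i^+$ and $i^-$ have correlation $r$. Vertex $i^\pm$ has correlation $\pm r/2$ with both vertices of pair $i+1$. The off-diagonal absolute row sums equal $3r$, so the condition number is at most $\kappa$.

The model consists of $k$ independent gadgets and $p-6k\ge p/2$ independent *noise* variables. It has at most $15k$ edges.

**Proposals inside the gadgets.** A gadget vertex without neighbours gives its best score to its partner. A vertex of pair $i$ whose only neighbour is its partner gives score $\frac r2(1+r)$ to pair $i+1$, score $\frac r2(1-r)$ to pair $i-1$, and score 0 elsewhere. It therefore proposes a vertex of pair $i+1$.

Each learning set is an iid sample. By (10), for $C$ large, these strict preferences all hold on a given learning set with probability at least $1-1/p$. On this event, as long as gadget vertices are adjacent to their partners only, every mutual proposal that involves one of them joins two partners.

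**Mutual proposals in the noise.** Fix a learning set and condition on the gadget observations. The normalised noise columns are independent and uniform on the sphere. Choose a threshold that the absolute correlation between such a column and any fixed vector exceeds with probability $\pi:=1/(4p)$. Call two vertices *close* if their absolute empirical correlation exceeds this threshold.

Let $Y$ count the close pairs of noise vertices that are close to no other vertex. These pairs are disjoint. A given pair of noise vertices is counted with probability at least $\pi-2p\pi^2=\pi/2$. Since $p\ge12$, this gives $\mathbb E[Y]\ge p/80$.

Deleting a noise vertex changes $Y$ by at most the number of noise vertices close to it. That number is binomial, with second moment at most 1. The Efron-Stein inequality gives $\operatorname{var}(Y)\le p$, hence
$$\mathbb P(Y\le p/160)\le160^2/p .$$

**The stall.** Take $C_0:=160^2+1$. We may assume that $T\le p/320$, since the claim is empty otherwise. With probability at least $1-C_0T/p$, the preferences hold and $Y>p/160$ on all $T$ learning sets.

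Before any step, fewer than $2T\le p/160$ vertices have a neighbour. One of the pairs counted by $Y$ therefore consists of two isolated vertices, and these propose each other. A mutual proposal always exists, so only mutual proposals are accepted.

By induction, gadget vertices are only ever joined to their partners. Each gadget has a true edge between two different pairs, since otherwise its covariance matrix would be block diagonal. Every explored graph misses these $k$ edges, and Lemma 3 gives $\mathrm{KL}(\mathcal G)\ge ck$. ∎
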